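# Multiclass Classification with Rare Useful Features and Unequal Class Sizes: Fundamental Limits and the Optimality of Screening on Two Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a training budget should be divided among $C$ equally likely classes when useful features are rare and weak. We use the spherical contrast model of Moryoussef and Kipnis (2026), who found the classification boundary for equal class sizes. The model treats all classes alike, yet equal sizes turn out to be far from optimal.

We determine the critical budget, including its constant, over all sampling designs, sequential ones included. The number of classes may be fixed or grow as fast as a power of the number of features $p$. The optimal design spends almost the whole budget on two arbitrary classes and screens features by binary higher criticism. If a fraction $p^{-\beta}$ of the features is useful with amplitude $\tau$, and $\log p\ll C\ll\tau^{-2}=p^{o(1)}$, the critical budget is $2\beta/((1-\beta)\tau^2)$. It depends on neither $p$ nor $C$, and it is smaller than the balanced budget by a factor of order at least $\sqrt{C\log p}$.

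For logarithmically many classes, we also derive the boundary for prescribed class sizes and attain it with a ridge version of ANOVA. Provided every class is observed and none takes nearly the whole sample, the balanced boundary is the worst possible.

## 1 Introduction

In many classification studies, such as gene expression experiments across tissues or treatments, the investigator decides how many samples to collect from each class. When few features are useful, these samples do two jobs: they show which features to keep, and they locate each class along those features. The usual choice is to sample all classes equally.

For two classes, the rare-and-weak model gives a sharp boundary between possible and impossible classification [DJ08, Jin09]. Moryoussef and Kipnis [MK26] extended it to $C\sim2s\log p$ classes of equal size, giving each useful feature a contrast of fixed length in a uniformly random direction. Their boundary $\xi^\star(\beta,s)$ rises with $s$. It is attained by Diversity Pursuit Higher Criticism Thresholding (DP-HCT) with one-way ANOVA. Since neither their prior nor their test distribution favors any class, one may expect balance to be optimal. This leads to our question: **which allocation of the samples makes classification possible with the smallest budget?**

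The answer is to give almost everything to two classes. Under a balanced design, all useful features have the same non-centrality. Under an unbalanced design, the non-centrality depends on the direction of the contrast, so some useful features stand out. A vanishing fraction of the useful features suffices for classification, and features found on one pair of classes still separate all other pairs. Table 1 shows the resulting savings.

| Number of classes | Balanced design | Optimal design |
|---|---|---|
| $C=o(\log p)$ | $2\rho^\star(\beta)\log p$ | $4\rho^\star(\beta)\log p\,/\,C$ |
| $C\sim2s\log p$ | $2\xi^\star(\beta,s)\log p$, increasing in $s$ | $2a(\beta,s,0)/s$, decreasing in $s$ |
| $C\gg\log p$ | at least $2\sqrt{\rho^\star(\beta)\,C\log p}$ | $2\beta/(1-\beta)$ |

*Table 1: Critical value of $n\tau^2$ when $C\ll\tau^{-2}=p^{o(1)}$. The binary boundary $\rho^\star$ and the function $a$ are given in Section 4.1. The first two balanced entries are from [MK26], and the third is Proposition 4.*

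**Contributions.**

1. **A fundamental limit over all designs.** We give an explicit budget $n^\star$ below which no classifier beats chance asymptotically, even if each sample's class is chosen after seeing all earlier samples (Theorem 1).
2. **Achievability by screening on two classes.** Above $n^\star$, a fixed design with two large classes has vanishing error (Theorem 2). Sequential sampling therefore gives no first-order gain.
3. **The boundary for prescribed class sizes.** For $C\sim2s\log p$, we express the boundary through the spectrum of the design and attain it without knowing the model parameters (Theorem 3). Any nondegenerate spread of class sizes puts it strictly below $\xi^\star(\beta,s)$, and one sufficiently large class sends it to zero (Corollary 5).

**Significance of the contributions compared to previous work.** The closest work is [MK26], which leaves unbalanced designs and polynomial sample sizes open and does not consider choosing the design. Our results cover both extensions. They also show that the penalty for many classes found there is a property of balanced sampling.

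Abramovich and Pensky [AP19] allow unequal class sizes and give sufficient conditions for recovering all useful features. They too find that more classes can help, but in their setting each new class brings additional samples. Here the total budget is what decreases. Sample allocation has been studied for estimating variance components [AC67] and for meta-learning [C+21], without rare features. Distilled sensing [HCN11] saves a logarithmic factor by moving measurement effort between features. Our design is nonadaptive and measures every feature equally often.

The constant $\beta/(1-\beta)$ comes from the known detection boundary for sparse variance contamination [CJJ11, AH18], and [Kot21] derives detection boundaries for general independent sparse mixtures from large deviation principles. These results concern testing in a given experiment. They do not address classification or the choice of experiment.

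**Analysis overview.** We bound the spherical likelihood ratio by a Gaussian one whose precision acts as a Lagrange multiplier, a device familiar from spherical integrals [GM05]. For sequential designs, we then bound a power of this ratio pointwise by a second Gaussian likelihood ratio. The latter has mean one under every sampling rule, as in the method of mixtures [Rob70]. For achievability, a change of measure exhibits a good threshold, and the counting argument of [MK26] carries its quality over to the threshold chosen by higher criticism (HC). An anti-concentration bound shows that the selected features separate every pair of classes.

**Organization.** Section 2 describes the procedure and Section 3 the model. Section 4 states the main theorems, and Section 5 applies them to specific designs. All proofs are in the Supplementary Material.

## 2 Ridge Diversity Pursuit with HC Thresholding

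### 2.1 Diversity statistics

Consider a sample $\{(X_i,Y_i)\}_{i\le n}$ in $\mathbb R^p\times[C]$ with class sizes $\mathbf n=(n_1,\dots,n_C)$, some of which may be zero. The noise variance is known and scaled to one. Let $\bar X_j$ be the overall mean of feature $j$, and put
$$
A=\operatorname{diag}(\mathbf n)-\frac{\mathbf n\mathbf n^\top}{n},\qquad S_j=\Big(\sum_{i:Y_i=c}(X_{ij}-\bar X_j)\Big)_{c\in[C]}.
$$
For $\varrho>0$, the *ridge diversity statistic* is
$$
T_j(\varrho)=S_j^\top(A+\varrho I)^{-1}S_j .
$$
For a null Gaussian feature this is a known weighted sum of independent $\chi^2_1$ variables, so it has an exact p-value $\pi_j(\varrho)$. The family is the known-variance version of the most powerful invariant tests for one-way random effects [Spj67, Wes89]. With equal class sizes it reduces to ANOVA. With only two nonempty classes it reduces to the two-sample $z$-test.

### 2.2 Feature screening and classification

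**Algorithm 1 (Ridge DP-HCT).** The input is a *screening sample* and a separate *centroid sample* with $m$ observations per class.

1. On the screening sample, compute and sort the p-values $\pi_j(\varrho)$ for each $\varrho=(1+1/\log p)^l$, $l=0,\dots,\lceil2\log^2p\rceil$.
2. Find the pair $(\hat\varrho,\hat\jmath)$, with $1\le\hat\jmath\le p/2$, that maximizes
$$
\mathrm{HC}(\varrho,j)=\frac{j-p\,\pi_{(j)}(\varrho)}{\sqrt{j(1-j/p)}} .
$$
3. Keep the $\hat\jmath$ features with the smallest values of $\pi_j(\hat\varrho)$.
4. On these features, assign a test point to the nearest class mean of the centroid sample, in Euclidean distance.

### 2.3 Forming the two samples

The *two-anchor design* with budget $n$ takes $m=\lceil n/(C\log p)\rceil$. Its screening sample has $\lfloor(n-Cm)/2\rfloor$ observations from each of classes 1 and 2, and none from the others. Steps 1–3 are then the binary HC thresholding of [DJ08].

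When the class sizes are prescribed, we set aside $m=\lceil\min_cn_c/\log p\rceil$ observations per class and screen on the rest.

## 3 Multiclass Rare-and-Weak Model with a Sampling Design

### 3.1 Data

We observe
$$
X_{ij}=b_j+\mu^{(j)}_{Y_i}+Z_{ij},\qquad Z_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,1).
$$
The contrasts $\mu^{(j)}\in\mathbb R^C$ are independent and follow the prior of [MK26]. With probability $1-\epsilon$, feature $j$ is null and $\mu^{(j)}=0$. Otherwise it is useful, and $\mu^{(j)}$ is uniform on the sphere of radius $\tau\sqrt C$ in $\mathcal V=\mathbf 1^\perp$. The test point has the same means, fresh noise, and a uniform label.

The baseline $b\in\mathbb R^p$ is arbitrary and unknown. The proofs in [MK26] take $b=0$, but for unequal class sizes a known baseline would act as a free reference class with infinitely many samples. Algorithm 1 is shift invariant, so its error does not depend on $b$, and our positive results apply in particular to $b=0$.

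### 3.2 Designs

A *fixed design* specifies $Y_1,\dots,Y_n$ in advance. A *sequential design* with budget $n$ may choose $Y_i$ using the first $i-1$ observations, the model parameters and independent randomization.

We say that Algorithm 1 *succeeds* if its error probability tends to zero. We say that classification is *impossible* if every classifier $\hat h$ satisfies
$$
\inf_b\mathbb P_b\{\hat h(X_{n+1})=Y_{n+1}\}\le1/C+o(1).
$$

### 3.3 Calibration for asymptotic analysis

Throughout, $p\to\infty$, $C=C_p\ge2$, and
$$
\epsilon=p^{-\beta},\quad\beta\in(1/2,1),\qquad\tau\to0,\qquad C/\tau^2=p^{\theta+o(1)},\quad\theta\in[0,1-\beta). \tag{1}
$$
Positive $\theta$ allows polynomially many classes and samples. The phase transition of [MK26] is stated under
$$
C\sim2s\log p,\qquad n\tau^2=2r\log p,\qquad\log p\ll n=p^{o(1)}, \tag{2}
$$
which has $\theta=0$. For equal class sizes it occurs at $r=\xi^\star(\beta,s)$.

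## 4 Main Results: The Critical Budget and Optimality of Two Anchors

### 4.1 The critical budget

As in [MK26], let $x_s(q)\ge s$ solve $x-s-s\log(x/s)=q$, with $x_0(q)=q$. Define
$$
a(\beta,s,\theta)=\max_{0\le q\le\beta-(1-\theta)/2}\ \frac{(\beta-q)\,x_s(q)}{1-\beta-\theta+q} \tag{3}
$$
and
$$
n^\star=\frac{4\log p}{C\tau^2}\,a(\beta,s_p,\theta),\qquad s_p=\frac{C-1}{2\log p}. \tag{4}
$$
Lemma 7 shows that $a(\beta,s,\theta)/s$ is strictly decreasing in $s$, and it gives two limits.

- As $s\to0$, $a(\beta,s,0)\to\rho^\star(\beta)$. Here $\rho^\star(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\rho^\star(\beta)=(1-\sqrt{1-\beta})^2$ otherwise.
- As $s\to\infty$, $a(\beta,s,\theta)/s\to\beta/(1-\beta-\theta)$. Hence, whenever $C\gg\log p$,
$$
n^\star\sim\frac{2\beta}{(1-\beta-\theta)\,\tau^2}.
$$

### 4.2 Impossibility below the critical budget

**Theorem 1 (No design succeeds below $n^\star$).** *Assume (1) and fix $\eta\in(0,1)$. If $n\le(1-\eta)n^\star$, classification is impossible under every sequential design. The same holds for every sequential design with $n=O(n^\star)$ and $\|A\|\le(1-\eta)n^\star/2$ almost surely.*

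### 4.3 Two anchors succeed above the critical budget

**Theorem 2 (Two anchors attain $n^\star$).** *Assume (1) and $C\tau^2\to0$, and fix $\eta>0$. If $(1+\eta)n^\star\le n\le p^{o(1)}n^\star$, Algorithm 1 succeeds under the two-anchor design.*

The condition $C\tau^2\to0$ makes the cost of observing each class once negligible. The upper limit on $n$ is harmless, since surplus budget can be left unused.

The optimal allocation is essentially unique. With class shares $\alpha_c=n_c/n$ and a unit vector $v$,
$$
v^\top Av=n\operatorname{Var}_{c\sim\alpha}(v_c)\le n(\max_cv_c-\min_cv_c)^2/4\le n/2. \tag{5}
$$
Near equality forces $v$ to be close to $(e_c-e_{c'})/\sqrt2$ for some pair, and then forces $\alpha_c,\alpha_{c'}\to1/2$. By the second part of Theorem 1, a fixed design that succeeds with $n\sim n^\star$ must have this form.

### 4.4 The classification boundary for prescribed class sizes

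Now let $C\sim2s\log p$ with $s\in(0,\infty)$, and consider fixed designs with
$$
n/C\to\infty,\qquad\limsup_p\max_c\alpha_c<1,\qquad\max_c|\log(n_c\tau^2)|=o(\log p). \tag{6}
$$
Let $h_1\ge\dots\ge h_{C-1}$ be the eigenvalues of $\frac{C}{C-1}\tau^2A$ on $\mathcal V$. Assume that $h_1\to\bar h\in[0,\infty]$ and, if $\bar h<\infty$, that their empirical distribution converges weakly to $\nu$. Every sequence of designs has such a subsequence. Put
$$
f_{t,\gamma}(h)=(1+t)(\gamma-1)-t\log(\gamma+h)-\log(\gamma-th),
$$
$$
\Delta=\inf_{0<t\le1,\ \gamma>t\bar h}\Big\{1-(1+t)\beta+s\int f_{t,\gamma}\,d\nu\Big\}, \tag{7}
$$
and set $\Delta=1-\beta$ if $\bar h=\infty$.

**Theorem 3 (Boundary for prescribed class sizes).** *Assume (1), (6) and the convergence above. If $\Delta<\theta$, classification is impossible. If $\Delta>\theta$, Algorithm 1 succeeds.*

The top eigenvalue enters (7) through the constraint $\gamma>t\bar h$. A single class can therefore move the boundary even when it holds a vanishing share of the sample and has no effect on $\nu$.

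## 5 Examples

### 5.1 Balanced designs

**Proposition 4 (The cost of balance).** *Assume (1) and $C\gg\log p$, and fix $\eta\in(0,1)$. With equal class sizes, classification is impossible if $n\tau^2\le2(1-\eta)\sqrt{\rho^\star(\beta)\,C\log p}$.*

For example, take $\beta=3/4$, $\theta=0$ and $\log p\ll C\ll\tau^{-2}$. To first order, a balanced design needs at least $\sqrt{C\log p}/\tau^2$ samples, while two anchors need $6/\tau^2$.

**Corollary 5 (Balance is the worst case).** *Assume (2), $\min_cn_c\ge1$ and $\limsup\max_c\alpha_c<1$. Suppose that $C\max_c\alpha_c\to\chi\in[1,\infty]$ and that the empirical distribution of $(C\alpha_c)_c$ converges weakly to $\nu_0$.*

*(a) Algorithm 1 succeeds if $r>\min\{\xi^\star(\beta,s),\,a(\beta,s,0)/\chi\}$. In particular, if $\chi=\infty$, it succeeds for every $r>0$.*

*(b) If $\nu_0\ne\delta_1$, there is $r_0<\xi^\star(\beta,s)$ such that it succeeds for every $r>r_0$.*

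### 5.2 Long-tailed class sizes

**Corollary 6 (Power laws).** *Assume (1), $C\sim2s\log p$ and $C\tau^2\to0$. Let $n_c$ be proportional to $c^{-\zeta}$, up to rounding, with $\zeta\in(0,1)$. Suppose that for some fixed $\lambda>0$,
$$
n\tau^2\sim\lambda\,\frac{a(\beta,s,\theta)}{(1-\zeta)s}\,C^{1-\zeta}.
$$
Then classification is impossible if $\lambda<1$, and Algorithm 1 succeeds if $\lambda>1$.*

Such a long tail reduces the critical value of $n\tau^2$ from order $\log p$ to order $(\log p)^{1-\zeta}$, although the test label remains uniform.

## 6 Conclusion

In the spherical rare-and-weak model, the cheapest way to classify many classes is to find features on two of them and spend a vanishing share of the budget on the rest. No sequential rule improves the leading constant.

The exact savings use the tails of the spherical prior, under which some useful features have an unusually large contrast between the two anchors. We do not claim them for other priors, such as those with bounded coordinates. The results are also asymptotic. Their proofs absorb logarithmic factors in the number of selected features, and we have not measured the gain at moderate $p$.

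# Supplementary Material

## A Notation and auxiliary facts

### A.1 Notation

Write $L=\log p$, $k=C-1$, $\kappa^2=\tau^2C/k$ and $G(\gamma)=\gamma-1-\log\gamma$. The letter $K$ denotes a positive constant that is independent of $p$ and may change between occurrences.

A useful contrast is $\mu=\kappa u$, with $u$ uniform on the sphere of radius $\sqrt k$ in $\mathcal V$. Under a fixed design, $S_j\sim\mathcal N(A\mu^{(j)},A)$ given the contrast. In an eigenbasis of $\kappa^2A$ on $\mathcal V$, with eigenvalues $h_1\ge\dots\ge h_k$, we can therefore write
$$
T(\varrho)=\sum_{i\le k}\frac{h_i}{\gamma+h_i}W_i^2,\qquad W_i=\sqrt{h_i}\,u_i+Z_i,\qquad\gamma=\kappa^2\varrho. \tag{8}
$$
Here the $Z_i$ are independent standard normals, and $u=0$ for a null feature. Also, (4) reads $\kappa^2n^\star/2=a(\beta,s_p,\theta)/s_p$.

The function $f_{t,\gamma}$ is increasing and convex on $[0,\gamma/t)$, with $f_{t,\gamma}(0)=(1+t)G(\gamma)\ge0$. Consequently, for $\bar h<\infty$,
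$$
\Delta\ge\Delta_0(\bar h),\qquad\Delta_0(h):=\inf_{0<t\le1}\big\{1-(1+t)\beta+(1+t)sG(\max\{1,th\})\big\}, \tag{9}
$$
with equality if $\nu=\delta_0$.

### A.2 The boundary function

**Lemma 7.** *Define $a$ by (3) for all $\theta\in(1-2\beta,1-\beta)$.*

*(a) $s<a(\beta,s,\theta)\le K(1+s)$.*

*(b) $a(\beta,s,\theta')/a(\beta,s,\theta)\to1$ as $\theta'\to\theta$, uniformly in $s\ge0$.*

*(c) For $s>0$, $\Delta_0(h)\ge\theta$ if and only if $sh\ge a(\beta,s,\theta)$.*

*(d) The monotonicity and the limits stated in Section 4.1 hold.*

*Proof.* Put $q(t)=\beta-(1-\theta)/(1+t)$ and $t_0=(1-\beta-\theta)/\beta\in(0,1)$. Then (3) becomes
$$
a=\max_{t_0\le t\le1}x_s(q(t))/t. \tag{10}
$$
For $s>0$ we have $x_s(q)=sG^{-1}(q/s)$, with the inverse taken on $[1,\infty)$. Since $G(1+y)\ge y^2/(2+2y)$ for $y\ge0$,
$$
\max\{s,q\}\le x_s(q)\le s+\sqrt{2sq}+2q. \tag{11}
$$
This gives (a).

For (b), rescale the range of $q$ in (3) to $[0,1]$. Changing $\theta$ to $\theta'$ then multiplies both $q$ and the rational factor by $1+o(1)$, uniformly. As $x_s$ is nonnegative, increasing and concave, $x_s(q')/x_s(q)$ lies between $1$ and $q'/q$. This proves (b).

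For (c), the expression minimized in (9) is at least $\theta$ exactly when $sG(\max\{1,th\})\ge q(t)$. This always holds for $t\le t_0$. For $t>t_0$ it means $sh\ge x_s(q(t))/t$. Now use (10).

For (d), $G^{-1}(q/s)$ decreases to $1$ as $s\to\infty$, strictly when $q>0$. Every maximizer in (3) is positive, because $G^{-1}$ has infinite slope at zero. The rational factor is largest at $q=0$. These facts give the monotonicity and the limit as $s\to\infty$.

As $s\to0$, $x_s(q)-q=s+s\log(x_s(q)/s)\to0$ uniformly. For $s=\theta=0$ and $z=1-\beta+q\le1/2$, the objective in (3) is $2-\beta-z-(1-\beta)/z$. It is maximized at $z=\min\{1/2,\sqrt{1-\beta}\}$, with value $\rho^\star(\beta)$. ∎

### A.3 Spherical caps

**Lemma 8.** *For all $k\ge1$ and $\gamma\ge1$,
$$
\mathbb P\{u_1^2\ge k(1-1/\gamma)\}\ge K^{-1}\gamma^{-k/2}(1+k\log\gamma)^{-1/2}.
$$*

*Proof.* For $k=1$ the probability is one. For $k\ge2$, the variable $1-u_1^2/k$ is $\mathrm{Beta}((k-1)/2,1/2)$, with density at least $K^{-1}\sqrt k\,z^{(k-3)/2}(1-z)^{-1/2}$. Integrate over $[(1-1/k)/\gamma,1/\gamma]$. On this interval $1-z\le\log\gamma+1/k$, and the integral of $z^{(k-3)/2}$ is at least $\gamma^{-k/2}/(Kk)$. ∎

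## B Likelihood-ratio and posterior bounds

### B.1 The Bayesian experiment

For the impossibility results, draw $b_j\sim\mathcal N(0,1)$ independently. It suffices to bound the accuracy averaged over this prior.

Let $R=\sqrt{6L}$, and let $\Pi$ be the law of a useful contrast conditioned on $\|\mu\|_\infty\le\tau R$. Before conditioning, each $\mu_c/\tau$ is distributed as $u_1$, which is 1-sub-Gaussian. The discarded event therefore has probability at most $2Cp^{-3}\le2p^{-2}$. Replacing the spherical prior by $\Pi$ for all features changes probabilities by $o(1)$, and we do so in all lower bounds. The law $\Pi$ is invariant under permutations of the classes and under $\mu\mapsto-\mu$.

Condition on the randomization of the design. Each $Y_i$ is then a function of the earlier observations, so the likelihood is $\prod_{i,j}\phi(X_{ij}-b_j-\mu^{(j)}_{Y_i})$, just as for a fixed design. In particular, the posterior is a product over features. After integrating out $b_j$, the likelihood ratio of contrast $\mu$ against zero is
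$$
\mathcal L_j(\mu)=\exp\big(\langle\mu,\tilde S_j\rangle-\tfrac12\mu^\top\tilde A\mu\big),
$$
where
$$
\tilde A=\operatorname{diag}(\mathbf n)-\frac{\mathbf n\mathbf n^\top}{n+1},\qquad\tilde S_{j,c}=\sum_{i:Y_i=c}(X_{ij}-\hat b_j),\qquad\hat b_j=\frac{\sum_iX_{ij}}{n+1}.
$$
Note that $A\preceq\tilde A\preceq A+I$.

Let $\ell_j=\int\mathcal L_j\,d\Pi$. The posterior probability that feature $j$ is useful is $w_j=\epsilon\ell_j/(1-\epsilon+\epsilon\ell_j)$. Put $N_{\rm eff}=\sum_jw_j^2$. Write $\mathbb E_{(j)}$ for expectation when feature $j$ is null and the others follow the prior. For every $t\in[0,1]$,
$$
\mathbb Ew_j^2=\mathbb E_{(j)}\frac{\epsilon^2\ell_j^2}{1-\epsilon+\epsilon\ell_j}\le2\,\mathbb E_{(j)}\min\{\epsilon\ell_j,\epsilon^2\ell_j^2\}\le2\epsilon^{1+t}\,\mathbb E_{(j)}\ell_j^{1+t}. \tag{12}
$$

### B.2 Gaussian domination

Let $H$ be the compression of $\kappa^2\tilde A$ to $\mathcal V$, and let $y_j$ be the projection of $\kappa\tilde S_j$ on $\mathcal V$. Averaging $\mathcal L_j(\kappa g)$ over $g\sim\mathcal N(0,\gamma^{-1}I_{\mathcal V})$ gives
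$$
\ell_{j,\gamma}=\det(I+H/\gamma)^{-1/2}\exp\big(\tfrac12y_j^\top(\gamma I+H)^{-1}y_j\big). \tag{13}
$$
This is the likelihood ratio for giving feature $j$ a Gaussian contrast. Hence, under every sequential design,
$$
\mathbb E_{(j)}\ell_{j,\gamma}=1. \tag{14}
$$

**Lemma 9.** *For every $\gamma>0$ and every data set,
$$
\ell_j\le B_pe^{kG(\gamma)/2}\ell_{j,\gamma},\qquad B_p=K\Big(1+\frac{n\tau^2R^2+k|\gamma-1|}{\sqrt k}\Big).
$$
For a fixed design, $t\in(0,1]$ and $\gamma>t\|H\|$, it follows that
$$
\mathbb E_{(j)}\ell_j^{1+t}\le B_p^2\exp\big(\tfrac12\operatorname{tr}f_{t,\gamma}(H)\big). \tag{15}
$$*

*Proof.* Write $g=\sqrt z\,u$, where $z\sim\chi^2_k/(k\gamma)$ is independent of $u$. By Stirling's formula, $z$ has density at least $K^{-1}\sqrt k\,z^{-1}e^{-kG(\gamma z)/2}$. Put $d=(\sqrt k+n\tau^2R^2+k|\gamma-1|)^{-1}$. On $[1,1+d]$,
$$
G(\gamma z)-G(\gamma)\le|\gamma-1|d+d^2/2\le2/k .
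$$
This interval therefore has probability at least $K^{-1}d\sqrt k\,e^{-kG(\gamma)/2}$.

By symmetry, $\ell_{j,\gamma}=\mathbb E[\cosh(\sqrt z\langle u,y_j\rangle)e^{-zu^\top Hu/2}]$. Restrict this expectation to $z\in[1,1+d]$ and $\|\kappa u\|_\infty\le\tau R$. There $u^\top Hu\le n\tau^2R^2$, so the integrand is at least $e^{-1/2}$ times its value at $z=1$. This proves the first claim.

Under a fixed design, a null feature has $y_j\sim\mathcal N(0,H)$. A Gaussian integral gives
$$
\mathbb E_{(j)}\ell_{j,\gamma}^{1+t}=\det(I+H/\gamma)^{-t/2}\det(I-tH/\gamma)^{-1/2}.
$$
Combining this with the first claim yields (15). ∎

### B.3 From posterior weights to accuracy

**Lemma 10.** *Under any sequential design, classification is impossible if, for some fixed $\delta>0$, either*

*(i) $\mathbb EN_{\rm eff}\le p^{-\delta}$, or*

*(ii) $\mathbb EN_{\rm eff}\le p^{\theta-\delta}$ and $n\tau^2\le p^{o(1)}$.*

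*Proof.* **Predictive distributions.** Let $\varphi_x$ be the $\mathcal N(x,\frac{n+2}{n+1})$ density. Put $d_c(\mu)=\mu_c-\langle\mathbf n,\mu\rangle/(n+1)$, so that $|d_c(\mu)|\le2\tau R$. Given the training data and test label $c$, the variables $X_{n+1,j}-\hat b_j$ are independent, with densities
$$
F_{j,c}=(1-w_j)\varphi_0+w_jP_{j,c},\qquad P_{j,c}=\int\varphi_{d_c(\mu)}\,\Pi_j(d\mu),\qquad d\Pi_j=\ell_j^{-1}\mathcal L_j\,d\Pi .
$$
By Jensen's inequality, $F_{j,c}\ge e^{-2\tau^2R^2}\varphi_{\bar x}$, where $\bar x$ is the mean of $F_{j,c}$. Define $\|f\|_*^2=\int f^2/\varphi_{\bar x}$. For $|x|\le2\tau R$,
$$
\|\partial_x\varphi_x\|_*^2\le(1+16\tau^2R^2)e^{16\tau^2R^2}=p^{o(1)},
$$
because $\tau\to0$. Thus $x\mapsto\varphi_x$ is $p^{o(1)}$-Lipschitz on this range, and
$$
\int\big(\sqrt{F_{j,c}}-\sqrt{F_{j,c'}}\big)^2\le p^{o(1)}w_j^2\|P_{j,c}-P_{j,c'}\|_*^2,\qquad\|P_{j,c}-P_{j,c'}\|_*\le p^{o(1)}\tau. \tag{16}
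$$

Squared Hellinger distance is subadditive over products. Under (i), Markov's inequality therefore shows that, with probability $1-o(1)$, all $C$ predictive laws are within $o(1)$ of each other in total variation. This proves case (i).

**A sharper bound for small classes.** Call class $c$ *light* if $n_c\le N_0:=Ln/C$. At most $C/L$ classes are not light. We have
$$
\tilde S_{j,c}=n_cd_c(\mu^{(j)})+\frac{n_c}{n+1}\Big(b_j-\sum_iZ_{ij}\Big)+\sum_{i:Y_i=c}Z_{ij}.
$$
Since the labels are predictable, the exponential martingale bound gives
$$
\mathbb P\Big\{\Big|\sum_{i:Y_i=c}Z_{ij}\Big|>R\sqrt{N_0},\ n_c\le N_0\Big\}\le2p^{-3}.
$$
The events $|b_j|>R$ and $|\sum_iZ_{ij}|>R\sqrt n$ obey the same bound. Hence, with probability $1-o(1)$,
$$
|\tilde S_{j,c}|\le2N_0\tau R+3R\sqrt{N_0}\quad\text{for all }j\text{ and all light }c.
$$

Work on this event. Fix light classes $c,c'$, and let $\mu'$ be $\mu$ with these two coordinates exchanged. Since $(\tilde A\mu)_c=n_cd_c(\mu)$,
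$$
\Big|\log\frac{\mathcal L_j(\mu')}{\mathcal L_j(\mu)}\Big|=\big|\langle\mu'-\mu,\ \tilde S_j-\tfrac12\tilde A(\mu+\mu')\rangle\big|\le\omega_p:=16R^2\big(N_0\tau^2+\sqrt{N_0\tau^2}\big).
$$
Under (ii), $\omega_p\le p^{o(1)}C^{-1/2}$. Also, $|d_{c'}(\mu')-d_c(\mu)|\le2\tau RL/C$.

Permutation invariance of $\Pi$ shows that $\mathcal L_j(\mu')/\mathcal L_j(\mu)$ has mean one under $\Pi_j$, and that
$$
P_{j,c'}-P_{j,c}=\int\big(\varphi_{d_{c'}(\mu')}-\varphi_{d_c(\mu)}\big)d\Pi_j+\int\Big(\frac{\mathcal L_j(\mu')}{\mathcal L_j(\mu)}-1\Big)\big(\varphi_{d_{c'}(\mu')}-\varphi_0\big)d\Pi_j .
$$
If $\omega_p\le1$, the Lipschitz bound gives
$$
\|P_{j,c}-P_{j,c'}\|_*\le p^{o(1)}\tau(C^{-1}+\omega_p)\le p^{o(1)}\tau C^{-1/2}.
$$
If $\omega_p>1$, the same inequalities follow from (16).

**Conclusion.** For all light pairs, the squared Hellinger distance between the predictive laws is at most $p^{o(1)}N_{\rm eff}\tau^2/C=p^{-\theta+o(1)}N_{\rm eff}$. This tends to zero in probability. The accuracy is therefore at most $1/C+1/L+o(1)$. ∎

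## C Proof of Theorem 1 (Impossibility below the critical budget)

By (5), the second assertion implies the first, so we prove the second. Write $s=s_p$, $a=a(\beta,s,\theta)$ and $h=(1-\eta/2)a/s$. Since $a/s>1$ and $\kappa\to0$, for large $p$ we have
$$
\|H\|\le(1-\eta)a/s+\kappa^2\le h,\qquad\operatorname{tr}H\le\kappa^2n\le Kh .
$$
Lemma 7(a) also gives $n\tau^2=O(L)$.

By Lemma 7(b), there is a fixed $\delta>0$ with $sh\le(1-\eta/4)a(\beta,s,\theta-\delta)$. Let $t$ attain the maximum in (10) for $\theta-\delta$, and put
$$
q=\beta-\frac{1-\theta+\delta}{1+t},\qquad\gamma=\frac{x_s(q)}{s}.
$$
Then $t$ is bounded away from zero, $th\le(1-\eta/4)\gamma$, and $kG(\gamma)/2=qL$. By (11), $k(\gamma-1)\le K(\sqrt{kL}+L)$. Thus $B_p=p^{o(1)}$, and Lemma 9 gives
$$
\ell_j\le p^{q+o(1)}\ell_{j,\gamma}.
$$

Set $\gamma'=(\gamma-th)/(1+t)$, so that $\gamma'\ge\eta\gamma/8\ge\eta th/8$. For $0\le x\le h$,
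$$
(1+t)(\gamma'+x)=\gamma+x-t(h-x)\le\gamma+x .
$$
Hence $(1+t)(\gamma I+H)^{-1}\preceq(\gamma'I+H)^{-1}$, whichever allocation the design produced. By (13),
$$
\ell_{j,\gamma}^{1+t}\le\det(I+H/\gamma')^{1/2}\,\ell_{j,\gamma'}\le e^{\operatorname{tr}H/(2\gamma')}\,\ell_{j,\gamma'}\le K\ell_{j,\gamma'} .
$$
Since $\gamma'$ is deterministic, (14) applies. Combining it with (12),
$$
\mathbb EN_{\rm eff}\le p^{1-(1+t)(\beta-q)+o(1)}=p^{\theta-\delta+o(1)}.
$$
Lemma 10(ii) completes the proof. ∎

## D HCT adaptivity and misclassification

Call a pair $(\psi,q)$, possibly depending on $p$, *attainable* if some event $\{T(\varrho)\ge x\}$, with $\varrho$ in the grid, has probability at least $p^{-\psi-o(1)}$ for a useful feature and at most $p^{-q+o(1)}$ for a null feature. Define
$$
\mathcal E(\psi,q)=\min\{1-\beta-\psi,\ 1-2\beta-2\psi+q\}.
$$
For any $t$, put $\lambda=q-\psi$ and $\Lambda=tq-(1+t)\psi$. Direct substitution gives
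$$
\mathcal E(\psi,q)=1-(1+t)\beta+\Lambda+\min\{t(\beta-\lambda),\ (1-t)(\lambda-\beta)\}. \tag{17}
$$

**Lemma 11.** *Assume (1) and a fixed design. Suppose that the screening sample has $0<h_1\le p^{o(1)}$ and that $mC\tau^2\ge p^{-o(1)}$. If some attainable pair has $\liminf\mathcal E(\psi,q)>\theta$, then Algorithm 1 succeeds.*

*Proof.* Fix $\delta>0$ such that $\mathcal E(\psi,q)\ge\theta+6\delta$ for large $p$.

**Step 1: uniform counts.** For each $\varrho$ and $z\in[0,1]$, let $\mathrm{TP}(z)$ and $\mathrm{FP}(z)$ count the useful and null features with $\pi_j(\varrho)\le z$. Let $N=\mathrm{TP}+\mathrm{FP}$. For $c\ne c'$, put $e=(e_c-e_{c'})/\sqrt2$, and let $\mathrm{TP}_{cc'}(z)$ count those selected useful features with $|\langle u,e\rangle|>p^{-\delta}$.

Each count is binomial and nondecreasing in $z$, and its mean is continuous in $z$. Apply Bernstein's inequality at $z=1$ and at one threshold for each integer value of the mean. Take a union bound over these polynomially many events and interpolate by monotonicity. With probability $1-o(1)$, every count $Q$ satisfies
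$$
|Q-\mathbb EQ|\le K\big(\sqrt{L\,\mathbb EQ}+L\big), \tag{18}
$$
simultaneously for all $\varrho,z,c,c'$. We work on this event.

**Step 2: the HC threshold.** This step follows [MK26]. Let $z_0$ be the null probability of the attaining event, and let $M=\mathbb E\,\mathrm{TP}(z_0)$. Then $z_0\to0$, and both $M$ and $M^2/(pz_0)$ are at least $p^{\theta+6\delta-o(1)}$. Moreover, $\epsilon pz_0\le\sqrt{pz_0}$ because $\beta>1/2$. By (18),
$$
N(z_0)-pz_0\ge M/2,\qquad N(z_0)\le2(M+pz_0)=o(p).
$$
The squared HC score at rank $N(z_0)$ is thus at least $p^{\theta+6\delta-o(1)}$.

At the maximizing threshold $\hat z$, the score is positive, so $p\hat z<N$. Then (18) gives $N-p\hat z\le\mathrm{TP}+KL\sqrt N$. The maximal score is therefore at most $\sqrt2(\mathrm{TP}/\sqrt N+KL)$. It follows that the selected set satisfies
$$
\mathrm{TP}\ge\mathrm{TP}^2/N\ge p^{\theta+5\delta}. \tag{19}
$$

**Step 3: every pair is separated.** We show that $\mathrm{TP}_{cc'}\ge\mathrm{TP}/2$ for all pairs. This is trivial for $k=1$, so let $k\ge2$. Write $u=xe+\sqrt{k-x^2}\,v$, where $v$ is a uniform unit vector in $\mathcal V\cap e^\perp$, independent of $x$. On $[-1,1]$, the density of $x$ lies between two absolute positive constants.

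Fix a deterministic $(\varrho,z)$, and let $\sigma(x,v)$ be the probability of selection given $u$. Put $\iota=(L(1+h_1))^{-1/2}=p^{-o(1)}$. Moving $x$ within $[-\iota,\iota]$ moves $u$ by at most $3\iota$. It therefore moves the mean of $W$ in (8) by some $d\le3/\sqrt L$. Under the first of these two Gaussian laws, their log-likelihood ratio is $\mathcal N(d^2/2,d^2)$, and it exceeds $7$ with probability at most $p^{-2}$. Hence
$$
\sigma(x,v)\le e^7\sigma(x',v)+p^{-2}\qquad(|x|,|x'|\le\iota).
$$
Average over $x'\in[-\iota,\iota]$, then integrate over $v$ and $|x|\le p^{-\delta}$. For a useful feature, this gives
$$
\mathbb P\{\text{selected},\ |x|\le p^{-\delta}\}\le Kp^{-\delta}\iota^{-1}\,\mathbb P\{\text{selected}\}+p^{-2}.
$$
Thus $\mathbb E\,\mathrm{TP}_{cc'}(z)\ge(1-o(1))\mathbb E\,\mathrm{TP}(z)-o(1)$, uniformly. By (18) and (19), the claim holds at the selected threshold.

**Step 4: nearest centroids.** Condition on the screening sample and the contrasts, and restrict all vectors to the selected features. Let $c$ be the true class and $c'$ a competitor. Let $\mathbf d$ be the difference of their means, and let $D=\|\mathbf d\|^2$. Step 3 gives $D\ge\tau^2p^{-2\delta}\mathrm{TP}$. By (1) and (19),
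$$
D\ge p^{3\delta-o(1)},\qquad mD^2/N\ge m\tau^4p^{\theta+\delta}\ge p^{\delta-o(1)}.
$$
The squared distance to centroid $c'$ minus the squared distance to centroid $c$ is
$$
\Gamma=\|\mathbf d+Z-\bar Z_{c'}\|^2-\|Z-\bar Z_c\|^2,
$$
where $Z\sim\mathcal N(0,I_N)$ and $\bar Z_c,\bar Z_{c'}\sim\mathcal N(0,I_N/m)$ are independent. It has mean $D$ and variance at most $8D+12N/m$.

A quadratic polynomial in Gaussian variables deviates from its mean by $x$ standard deviations with probability at most $Ke^{-x/K}$ [Jan97, Theorem 6.7]. Hence $\mathbb P\{\Gamma\le0\}\le K\exp(-p^{\delta/2-o(1)})$. A union bound over the fewer than $p$ competitors finishes the proof. ∎

## E Proof of Theorem 2 (Two anchors attain the critical budget)

Write $s=s_p$. Lemma 7(a) gives $n^\star\ge\tau^{-2}\gg C$. Hence $Cm=o(n)$ and $mC\tau^2\ge1/L$. The screening sample has a single nonzero eigenvalue, $h_1=(1-o(1))\kappa^2n/2\le p^{o(1)}$, and $T(\varrho)$ is a multiple of $W_1^2$. By Lemma 7(a,b), there is a fixed $\theta'>\theta$ such that, for large $p$,
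$$
h_1\ge h:=a(\beta,s,\theta')/s>1.
$$

For $t\in[1/h,1]$, put
$$
\gamma=th,\qquad\rho=s(\gamma-1)/t,\qquad\psi=s\log\gamma+t^2\rho,\qquad q=(1+t)^2\rho .
$$
Then $tq-(1+t)\psi=(1+t)sG(\gamma)$. The difference $q-\psi$ is continuous in $t$ and vanishes at $t=1/h$. Choose $t$ with $q-\psi=\beta$ if there is one, and $t=1$ otherwise. In both cases the last term of (17) is zero. By Lemma 7(c),
$$
\mathcal E(\psi,q)\ge\Delta_0(h)\ge\theta'.
$$
In particular, $\psi<1$, so $k\log\gamma\le2L$ and $t^2\rho\le1$.

It remains to show that $(\psi,q)$ is attainable. The event $|W_1|\ge(1+t)\sqrt{2L\rho}$ has null probability at most $2p^{-q}$. For a useful feature, it occurs whenever
$$
u_1^2\ge k(1-1/\gamma)\qquad\text{and}\qquad Z_1\operatorname{sign}(u_1)\ge t\sqrt{2L\rho},
$$
because $hk(1-1/\gamma)=2L\rho$. These two events are independent. By Lemma 8 and the Gaussian tail bound, their intersection has probability at least $p^{-\psi-o(1)}$. Lemma 11 now applies. ∎

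## F Proof of Theorem 3 (Boundary for prescribed class sizes)

### F.1 Impossibility

If $\Delta<\theta$, then $\bar h<\infty$. Fix $(t,\gamma)$ at which the expression in (7) is below $\theta$. The eigenvalues of $H$ are within $\kappa^2=o(1)$ of the $h_i$. By (6), $n\tau^2\le p^{o(1)}$, so $B_p=p^{o(1)}$. Then (12) and (15) give
$$
\mathbb EN_{\rm eff}\le p^{1-(1+t)\beta+s\int f_{t,\gamma}d\nu+o(1)},
$$
and Lemma 10(ii) applies.

### F.2 Removing the centroid sample

By (6), $mC\tau^2\ge p^{-o(1)}$, $Cm=o(n)$ and $h_1\le p^{o(1)}$. Let $A'$ and $\alpha'$ be the matrix and class shares of the screening sample. Since $v^\top Av=\min_x\sum_cn_c(v_c-x)^2$, we have $A'\preceq A$. Taking $x=\langle\alpha',v\rangle$ for a unit vector $v\in\mathcal V$ gives
$$
v^\top(A-A')v\le m\big(1+C\max_c\alpha'_c\big)=o(n\alpha_{\max}),\qquad\alpha_{\max}=\max_c\alpha_c .
$$
On the other hand,
$$
n\alpha_{\max}(1-\alpha_{\max})\le\|A\|\le n\alpha_{\max}. \tag{20}
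$$
Thus $\|A-A'\|=o(\|A\|)$, and the screening sample has the same limits $\bar h$ and $\nu$. From now on, $h_i$ denotes its eigenvalues. By Lemma 11, it suffices to find attainable pairs with $\mathcal E(\psi,q)\ge\Delta-\delta$ for every $\delta>0$.

If $\bar h=0$, then $\Delta=1-2\beta<0$ and there is nothing to prove.

If $\bar h=\infty$, take $\varrho$ within a factor of two of $\|A'\|$. Then $W_1^2/3\le T\le\|W\|^2$. For a large constant $K$, the event $T\ge KL$ has null probability at most $p^{-2}$. For any fixed $\gamma>1$ and large $p$, it holds whenever $u_1^2\ge k(1-1/\gamma)$ and $u_1Z_1\ge0$. By Lemma 8, the pair $(s\log\gamma,2)$ is attainable. Let $\gamma\downarrow1$.

### F.3 Attainable pairs when $0<\bar h<\infty$

For $t\in(0,1]$ and $\gamma>t\bar h$, define
$$
F(t,\gamma)=\int f_{t,\gamma}\,d\nu,\qquad M(t,\gamma)=\frac1{1+t}\int\Big(\frac t{\gamma+h}+\frac1{\gamma-th}\Big)d\nu(h).
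$$
The function $M$ is continuous and strictly decreasing in $\gamma$, and $\partial_\gamma F=(1+t)(1-M)$. Also $1/\gamma\le M\le1/(\gamma-t\bar h)$, where the first inequality is Jensen's. Put
$$
\gamma_t=\inf\{\gamma>t\bar h:M(t,\gamma)\le1\}\in[1,1+t\bar h].
$$
Then
$$
\Lambda(t):=s\inf_{\gamma>t\bar h}F(t,\gamma)=s\lim_{\gamma\downarrow\gamma_t}F(t,\gamma).
$$
The map $t\mapsto\gamma_t$ is continuous. Indeed, $\gamma_t\ge t\bar h$, and at any $\gamma>t\bar h$ the strict inequalities $M<1$ and $M>1$ persist under small changes of $t$.

Fix $t$ and $\gamma>\gamma_t$, and let $\omega=1-M(t,\gamma)\in(0,1)$. Represent $u=\sqrt k\,g/\|g\|$, where $(g,Z)$ is standard Gaussian under $\mathbb P$. Put $\tilde W_i=\sqrt{h_i}\,g_i+Z_i$. Define a law $\mathbb Q$, with independent pairs $(g_i,Z_i)$, as follows.

- For $i=1$, shift $g_1$ by $\sqrt{\omega k}$ and $Z_1$ by $t\sqrt{\bar h\omega k}$.
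- For $i\ge2$, give $(g_i,Z_i)$ the following density relative to $\mathbb P$:
$$
\sqrt{\gamma-th_i}\,\exp\Big(-\frac{(\gamma-1)g_i^2}2+\frac{th_i\tilde W_i^2}{2(\gamma+h_i)}\Big).
$$

For large $p$, $\gamma-th_i$ is bounded away from zero. Completing the square shows that, for $i\ge2$, under $\mathbb Q$,
$$
\tilde W_i\sim\mathcal N\Big(0,\frac{\gamma+h_i}{\gamma-th_i}\Big),\qquad g_i\mid\tilde W_i\sim\mathcal N\Big(\frac{\sqrt{h_i}\,\tilde W_i}{\gamma+h_i},\frac1{\gamma+h_i}\Big).
$$
In particular, $\operatorname{Var}_{\mathbb Q}g_i=\frac1{1+t}\big(\frac t{\gamma+h_i}+\frac1{\gamma-th_i}\big)$.

All variances are bounded, so Chebyshev's inequality gives $\|g\|^2/k\to M+\omega=1$ in $\mathbb Q$-probability. Hence $\|W-\tilde W\|=o_{\mathbb Q}(\sqrt k)$. Take $\varrho=\gamma/\kappa^2$ in (8). Again by Chebyshev's inequality, in $\mathbb Q$-probability,
$$
\frac Tk\to x:=\int\frac h{\gamma-th}\,d\nu+\frac{\omega(1+t)^2\bar h^2}{\gamma+\bar h},
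$$
$$
\frac1L\log\frac{d\mathbb Q}{d\mathbb P}\to\psi:=s\Big[\int\Big(\log(\gamma-th)+\frac{th}{\gamma-th}\Big)d\nu-(\gamma-1)(1-\omega)+\omega(1+t^2\bar h)\Big].
$$
Therefore $\mathbb P\{T\ge k(x-\delta_p)\}\ge p^{-\psi-o(1)}$ for some $\delta_p\to0$.

For a null feature, $\mathbb Ee^{(1+t)T/2}=\prod_i\big(\frac{\gamma+h_i}{\gamma-th_i}\big)^{1/2}$. By Markov's inequality, the same event has null probability at most $p^{-q+o(1)}$, where
$$
q=s\Big[(1+t)x-\int\log\frac{\gamma+h}{\gamma-th}\,d\nu\Big].
$$
Rounding $\varrho$ to the grid changes $T$ by a factor $1+O(1/L)$. Thus $(\psi,q)$ is attainable.

### F.4 Optimization

Let
$$
\mathcal R=\omega\Big(\frac{t(1+t)^2\bar h^2}{\gamma+\bar h}-\gamma-t^2\bar h\Big).
$$
The formulas above give
$$
tq-(1+t)\psi=sF(t,\gamma)+s(1+t)\mathcal R,\qquad q-\psi=s\Big[x+\gamma-1-\int\log(\gamma+h)\,d\nu+\mathcal R\Big].
$$
The bracket in $\mathcal R$ vanishes at $\gamma=t\bar h$, so $\mathcal R=O(\omega(\gamma-t\bar h))$. Using $M=1-\omega$, we also find, for fixed $t$,
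$$
x=\gamma+\frac{\gamma-1}t-\int\frac\gamma{\gamma+h}\,d\nu+O\big(\omega(\gamma-t\bar h)\big).
$$

As $\gamma\downarrow\gamma_t$, we have $\omega(\gamma-t\bar h)\to0$, because either $\gamma_t=t\bar h$ or $M(t,\gamma_t)=1$. Hence $tq-(1+t)\psi\to\Lambda(t)$, and $q-\psi$ tends to
$$
\lambda(t)=s\Big[2\gamma_t-1+\frac{\gamma_t-1}t-\int\Big(\frac{\gamma_t}{\gamma_t+h}+\log(\gamma_t+h)\Big)d\nu\Big].
$$
This function is continuous and bounded on $(0,1]$. By (7) and (17), the supremum of $\mathcal E$ over the pairs just constructed is at least
$$
\Delta+\sup_{0<t\le1}\min\{t(\beta-\lambda(t)),\ (1-t)(\lambda(t)-\beta)\}.
$$
The last supremum is at least zero. If $\lambda(1)\le\beta$, take $t=1$. If $\lambda(t)=\beta$ for some $t$, take that $t$. Otherwise $\lambda>\beta$ on all of $(0,1]$, and we let $t\downarrow0$. This completes the proof. ∎

## G Proofs for Section 5

### G.1 Proof of Proposition 4

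With equal class sizes, $H=hI$, where $h=n\tau^2/k\to0$. Take $\gamma=1$ in Lemma 9, so that $B_p=p^{o(1)}$. Let $t$ attain (10) for $s=\theta=0$. Then $1-(1+t)\beta+t(1+t)\rho^\star(\beta)=0$. Moreover,
$$
\tfrac k2f_{t,1}(h)=(1+o(1))\,t(1+t)kh^2/4\le(1+o(1))(1-\eta)^2\,t(1+t)\rho^\star(\beta)L .
$$
By (12) and (15), $\mathbb EN_{\rm eff}\le p^{-\delta}$ for some $\delta>0$. Apply Lemma 10(i). ∎

### G.2 Proof of Corollary 5

The hypotheses imply (1) with $\theta=0$, and (6). If $\chi=\infty$, then $\bar h=\infty$ by (20), and both claims follow from Theorem 3.

Let $\chi<\infty$. Then $\bar h=\chi r/s$ by (20). By eigenvalue interlacing, $\nu$ is $\nu_0$ rescaled by $r/s$, and its mean is $r/s$. If $\chi r>a(\beta,s,0)$, then (9) and Lemma 7(b,c) give $\Delta>0$.

For the remaining claims, we use two facts from [MK26, Theorem 7 and Proposition 12] about balanced designs under (2).

- For $q\in[0,1]$, the chi-square ANOVA p-value of a useful feature is at most $p^{-q}$ with probability $p^{-\Psi_{r,s}(q)+o(1)}$, for a continuous exponent $\Psi_{r,s}$.
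- The function $E(r)=\max_{0\le q\le1}\{\frac12-\beta+\frac q2-\Psi_{r,s}(q)\}$ is continuous, vanishes at $r=\xi^\star(\beta,s)$, and is positive for larger $r$.

Let $\Delta_{\rm bal}(r)$ be (7) for $\nu=\delta_{r/s}$ and $\bar h=r/s$. Take $r$ above or sufficiently near $\xi^\star$, and let $q$ attain $E(r)$. Then $\Psi_{r,s}(q)<1$, so the truncation in Section B.1 does not affect this exponent.

In a balanced design, let $B$ be the event that the p-value of feature $j$ is at most $p^{-q}$. Hölder's inequality gives
$$
\big(\mathbb E_{(j)}[\ell_j\mathbf 1_B]\big)^{1+t}\le p^{-tq}\,\mathbb E_{(j)}\ell_j^{1+t}.
$$
With (15), this yields $sf_{t,\gamma}(r/s)\ge tq-(1+t)\Psi_{r,s}(q)$ for all $\gamma>tr/s$. Equivalently,
$$
1-(1+t)\beta+sf_{t,\gamma}(r/s)\ge(1+t)E(r)+\tfrac12(1-t)(1-q).
$$
Thus $\Delta_{\rm bal}(r)\ge\min\{E(r),2E(r)\}$. Since $f_{t,\gamma}$ is convex and $\bar h\ge r/s$, Jensen's inequality gives $\Delta\ge\Delta_{\rm bal}(r)$. This proves (a).

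For (b), $\nu$ has positive variance. By Section F.3, we may restrict (7) to $\gamma\le2+\bar h$. There $f''_{t,\gamma}\ge t/(2+2\bar h)^2$ on $[0,\bar h]$. Put $t_1=(1-\beta)/(2\beta)$. For $t\ge t_1$, the gain in Jensen's inequality is at least some $\delta>0$, uniformly for $r$ near $\xi^\star$. For $t<t_1$, the expression in (7) is at least $(1-\beta)/2$, since $f_{t,\gamma}\ge0$. Hence
$$
\Delta\ge\min\{(1-\beta)/2,\ \Delta_{\rm bal}(r)+s\delta\},
$$
which is positive in a neighborhood of $\xi^\star$. Together with (a), this proves (b). ∎

### G.3 Proof of Corollary 6

Here (6) holds and $\alpha_{\max}\sim(1-\zeta)C^{\zeta-1}\to0$. By (20), $s\bar h=\lambda\,a(\beta,s,\theta)$. Since $\sum_ih_i\le\kappa^2n=o(k)$, we have $\nu=\delta_0$, so $\Delta=\Delta_0(\bar h)$. By Lemma 7(b,c), $\Delta<\theta$ when $\lambda<1$, and $\Delta>\theta$ when $\lambda>1$. Theorem 3 gives both conclusions. ∎
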